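# Tensor Robust Principal Component Analysis without Incoherence: Nearly Necessary and Sufficient Conditions for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

*Let $\mathcal X=\mathcal L_0+\mathcal S_0$ be an $n_1\times n_2\times n_3$ tensor with $N$ entries, where $\mathcal S_0$ is supported on a random set of density $\rho$. Lu, Feng, Chen, Liu, Lin and Yan proved that the convex program*

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E,$$

*recovers both terms if $\mathcal L_0$ is incoherent and its tubal rank is a factor $\log^2N$ below the dimension. Which tensors does the program actually recover? We give an answer that involves neither incoherence nor the rank. Two conditions matter: the program must succeed on uncorrupted data, and the tangent space at $\mathcal L_0$ must contain no nonzero tensor with fewer than $d$ nonzero entries. If both hold with any fixed positive margin, recovery is exact with high probability, for all error values at once, when*

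$$\log(1/\rho)\gtrsim 1+\frac{\log N}{d}+\log_+\!\big(\lambda^2\max(n_1,n_2)\,n_3\big).$$

*Conversely, recovery forces both conditions with margin zero, together with the same inequality. The result contains the earlier theorem. It also covers explicit tensors of nearly full rank, and tensors that violate joint incoherence by a polynomial factor.*

## 1. Introduction

Images and videos are often close to low-rank arrays in which some entries, at unknown places, are grossly wrong. For matrices, Candès, Li, Ma and Wright [4] showed that convex optimization separates the two parts exactly. Their theorem allows a constant fraction of randomly placed errors in a $\mu$-incoherent $n\times n$ matrix of rank $O(n/(\mu\log^2n))$.

Lu et al. [13, 14] carried this over to 3-way tensors by means of the t-product of Kilmer and Martin [11]. Their Tensor Robust PCA (TRPCA) program is

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E. \tag{1}$$

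Put $n_{(1)}=\max(n_1,n_2)$ and $n_{(2)}=\min(n_1,n_2)$. Suppose $\mathcal L_0$ has tubal rank $r$ and a skinny t-SVD $\mathcal U*\mathcal S*\mathcal V^*$ with

$$\max_i\|\mathcal U(i,:,:)\|_F^2\le\frac{\mu r}{n_1n_3},\quad \max_j\|\mathcal V(j,:,:)\|_F^2\le\frac{\mu r}{n_2n_3},\quad \|\mathcal U*\mathcal V^*\|_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}. \tag{2}$$

Theorem 3.1 of [13] states that (1), with $\lambda=1/\sqrt{n_{(1)}n_3}$, corrects a small constant fraction of errors with random locations and fixed signs, provided that

$$\nu:=\frac{\mu r}{n_{(2)}n_3}\le\frac{\rho_r}{\log^2(n_{(1)}n_3)} \tag{3}$$

for a small constant $\rho_r$.

Later work treats missing entries [10], other transforms [15] and deterministic supports [20]. For matrices, dense errors and erasures are studied in [8, 6], and rank $n/\log n$ was announced for random singular vectors in [23]. Chen [5] showed that the last condition in (2), called joint incoherence, cannot simply be deleted unless planted clique is easy. Superfluous logarithms have recently been removed in two neighbouring problems: completion of incoherent matrices [9, 24], and basis pursuit with subsampled unitary matrices that have small entries [7].

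These guarantees ask for some incoherence parameter to be small. Such an assumption is sufficient, but it does not tell us which tensors can be recovered. In this work we isolate three conditions that are *necessary* for (1) to succeed, and we prove that they become *sufficient* once they hold with a margin. For each tensor and each $\lambda$ that have such a margin, this determines the logarithm of the tolerable error rate up to a constant factor. To our knowledge no such result was known, even for $n_3=1$.

The main difficulty is that the margin may be small. The projection onto the tangent space can then have norm close to 1 on sparse tensors, and matrix Bernstein bounds and the golfing scheme give nothing. Our proof instead studies the active set of an auxiliary $\ell_1$-penalized problem with Gaussian input.

Section 2 fixes notation and lists the tools we cite. Section 3 states the results and gives examples. Section 4 contains the proofs, and Section 5 discusses what remains open.

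## 2. Notations and Preliminaries

Tensors are real. We write $N=n_1n_2n_3$ and identify $\mathbb R^{n_1\times n_2\times n_3}$ with $\mathbb R^N$. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. For a set $S$ of positions, $P_S$ is the coordinate projection. We write $\Omega\sim\mathrm{Ber}(\rho)$ if each position lies in $\Omega$ independently with probability $\rho$. The norm of a linear map between Euclidean spaces is $\|\cdot\|_{op}$. The letters $c,C$ denote positive absolute constants, and $\log_+=\max(\log,0)$.

Throughout we assume $N\ge3$ and $n_{(1)}\ge\log n_3$, so that $\log N\le3n_{(1)}$. This is weaker than what (2) and (3) require of a nonzero tensor, because (2) forces $\mu\ge n_3$.

Let $\bar A^{(1)},\dots,\bar A^{(n_3)}$ be the frontal slices of the discrete Fourier transform of $\mathcal A$ along its third mode. The t-product $\mathcal A*\mathcal B$, the transpose $\mathcal A^*$ and the identity $\mathcal I$ have Fourier slices $\bar A^{(k)}\bar B^{(k)}$, $(\bar A^{(k)})^*$ and $I$.

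**Definition 2.1 (Tensor nuclear and spectral norms)** [13]. $\|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*$ and $\|\mathcal A\|=\max_k\|\bar A^{(k)}\|_{op}$.

These norms are dual to each other. They satisfy $\|\mathcal A\|_\infty\le\|\mathcal A\|_*$ and $\|\mathcal A\|_F^2\le n_{(2)}\|\mathcal A\|^2$.

**Definition 2.2 (Polar factor and tangent space).** A *polar factor* of $\mathcal L_0$ is a tensor $\mathcal D$ whose Fourier slices are partial isometries and which satisfies $\langle\mathcal D,\mathcal L_0\rangle=\|\mathcal L_0\|_*$. Its *tangent space* $T$ is defined by the orthogonal projection

$$P_{T^\perp}\mathcal Z=(\mathcal I-\mathcal D*\mathcal D^*)*\mathcal Z*(\mathcal I-\mathcal D^**\mathcal D).$$

The *minimal* polar factor has slices $U_kV_k^*$, where $U_k\Sigma_kV_k^*$ is the compact SVD of $\bar L_0^{(k)}$.

The tensor $\mathcal U*\mathcal V^*$ in (2) is a polar factor. It is minimal when all Fourier slices have rank $r$.

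If $\mathcal W\in T^\perp$ and $\|\mathcal W\|\le1$, then $\|\mathcal D\pm\mathcal W\|\le1$. Hence $\langle\mathcal W,\mathcal L_0\rangle=0$, and $\mathcal D+\mathcal W$ is a subgradient of $\|\cdot\|_*$ at $\mathcal L_0$. Optimizing over $\mathcal W$ gives

$$\|\mathcal L_0+\mathcal H\|_*\ge\|\mathcal L_0\|_*+\langle\mathcal D,\mathcal H\rangle+\|P_{T^\perp}\mathcal H\|_*. \tag{4}$$

For the minimal polar factor every subgradient has this form, by the usual matrix formula applied to each slice.

We use five standard facts. In them, $g$ and $g'$ are independent standard Gaussian vectors and $|\cdot|$ is any norm.

- **(F1)** If a real function $h$ is $L$-Lipschitz, then $\mathbb Ee^{s(h(g)-\mathbb Eh(g))}\le e^{s^2L^2/2}$ for all $s$.
- **(F2)** If $AA^\top\preceq BB^\top$, then $\mathbb E|Ag|\le\mathbb E|Bg|$.
- **(F3)** (Maurey–Pisier [19].) If $F:\mathbb R^N\to\mathbb R^N$ is Lipschitz with Jacobian $F'$ and $\mathbb EF(g)=0$, then $\mathbb E|F(g)|\le\frac\pi2\,\mathbb E|F'(g)g'|$.
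- **(F4)** (Bandeira–van Handel [2].) Let an $n_1\times n_2$ matrix have independent centered Gaussian entries with variances at most $b$. If the variances in each row and each column sum to at most $a$, its expected norm is at most $C(\sqrt a+\sqrt{b\log(2n_{(2)})})$.
- **(F5)** (Contraction [12, Theorem 4.12].) Let $\varepsilon_i$ be independent uniform signs, let $\Phi$ be convex and increasing on $[0,\infty)$, and let $x$ range over a bounded set. Then $\mathbb E\Phi\big(\frac12\sup_x\big|\sum_i\varepsilon_i|x_i|\big|\big)\le\mathbb E\Phi\big(\sup_x\big|\sum_i\varepsilon_ix_i\big|\big)$.

## 3. Tensor RPCA and Our Results

### 3.1. Recovery Conditions

Program (1) can fail for three simple reasons. A sparse tensor may lie in $T$, so that it looks like a change of $\mathcal L_0$. The weight $\lambda$ may be so small that part of $\mathcal L_0$ is classified as error. Or $\lambda$ may be so large that errors are absorbed into $\mathcal L$. The next definition addresses the first two.

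**Definition 3.1 (Recovery conditions).** Let $d\ge1$ be an integer and let $0\le\sigma<1$. A polar factor $\mathcal D$ satisfies the *distance condition* with margin $\sigma$ if

$$\|P_{T^\perp}\mathcal H\|_F>\sigma\|\mathcal H\|_F\quad\text{for all }\mathcal H\ne0\text{ with fewer than }d\text{ nonzero entries}. \tag{5}$$

It satisfies the *clean-data condition* with margin $\sigma$ if there is $\mathcal W\in T^\perp$ with

$$\|\mathcal W\|\le1-\sigma,\qquad\|\mathcal D+\mathcal W\|_\infty\le(1-\sigma)\lambda. \tag{6}$$

At $\sigma=0$, condition (5) says that $T$, viewed as a linear code, has distance at least $d$. For the minimal polar factor, (6) at $\sigma=0$ says exactly that $(\mathcal L_0,0)$ solves (1) when $\mathcal X=\mathcal L_0$. Both conditions are deterministic.

**Definition 3.2 (Correctable set).** A set $\Omega$ is *correctable* if, for every $\mathcal S_0$ supported in $\Omega$, the pair $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer of (1) with $\mathcal X=\mathcal L_0+\mathcal S_0$.

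In particular, the signs of the errors may be chosen after $\Omega$ is known. In [13] they are fixed beforehand.

### 3.2. Main Results

**Theorem 3.1 (Sufficiency).** *Let $\lambda>0$, and suppose that a polar factor of $\mathcal L_0$ satisfies (5) and (6) with some $\sigma>0$. Let $\Omega\sim\mathrm{Ber}(\rho)$, where*

$$\log\frac1\rho\ \ge\ K\left(1+\frac{\log N}{d}+\log_+\big(\lambda^2n_{(1)}n_3\big)\right) \tag{7}$$

*and $K=C\sigma^{-6}\log(2/\sigma)$. Then, with probability at least $1-N^{-10}$, the set $\Omega$ is correctable and $\|P_\Omega P_T\|_{op}^2<1-\sigma^2/2$. If instead $\Omega$ is uniform among sets of size $m\le\rho N$, the same holds with probability at least $1-2N^{-10}$.*

The converse needs only the weaker, fixed-sign notion of success.

**Theorem 3.2 (Necessity).** *Let $\mathcal L_0\ne0$, $\lambda>0$, and $\Omega\sim\mathrm{Ber}(\rho)$ with $1/N\le\rho<1$. Suppose that for each fixed sign tensor $\mathcal M$, with probability at least $1-1/N$, the pair $(\mathcal L_0,P_\Omega\mathcal M)$ minimizes (1) for $\mathcal X=\mathcal L_0+P_\Omega\mathcal M$. Put $d=\lceil\log N/\log(1/\rho)\rceil$. Then the minimal polar factor satisfies (5) and (6) with $\sigma=0$, and (7) holds with $K=1/8$.*

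The two theorems differ only in the margin and in the constant $K$. For $\lambda$ of the usual order, Theorem 3.1 gives a constant error rate as soon as (5) holds for $d$ of order $\log N$.

We record two consequences. The first contains Theorem 3.1 of [13].

**Corollary 3.3.** *Assume (2) with $\nu\le1/4$, and let $\lambda=1/\sqrt{n_{(1)}n_3}$. Then the conclusions of Theorem 3.1 hold, with $\sigma=1/2$, for all $\rho\le cN^{-C\nu}$.*

A constant error rate is therefore allowed when $\nu\le1/\log N$, which saves a logarithm in (3). Larger ranks are allowed at smaller rates.

The second consequence compares errors with erasures. The inequality $\|P_\Omega P_T\|_{op}^2<1-\sigma^2$ says that a decoder who knows $T$ and $\Omega$ can restore an element of $T$ from its entries outside $\Omega$, amplifying noise by less than $1/\sigma$. Program (1) knows neither $T$ nor $\Omega$, yet it loses only a power of the rate.

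**Corollary 3.4.** *Let $\lambda=1/\sqrt{n_{(1)}n_3}$ and assume (6) with $\sigma>0$. Suppose that $\|P_{\Omega_0}P_T\|_{op}^2<1-\sigma^2$ with probability at least $1-1/N$ for $\Omega_0\sim\mathrm{Ber}(\rho_0)$, where $0<\rho_0<1$. Then the conclusions of Theorem 3.1 hold for all $\rho\le(\rho_0/e)^K$.*

### 3.3. Examples beyond Incoherence

Fix an odd $\ell\ge3$ and a large prime $n$ with $\ell\mid n^2-1$. Identify the field $\mathbb F_{n^2}$ additively with $\mathbb Z_n^2$. For an even real function $s$ on this field, define an $n\times n\times n$ tensor, with indices in $\mathbb Z_n$, by

$$\mathcal C_s(a,b,k)=n^{-2}\sum_\xi s(\xi)\,e^{2\pi\mathrm i(\xi_1(a-b)+\xi_2k)/n}.$$

Its Fourier slices are Hermitian, their eigenvalues are the values of $s$, and $\mathcal C_s*\mathcal C_{s'}=\mathcal C_{ss'}$.

Let $G$ be the group of nonzero $\ell$-th powers. Its indicator is an average of $\ell$ multiplicative characters, and Gauss sums over $\mathbb F_{n^2}$ have modulus at most $n$. Therefore

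$$\mathcal C_{1_G}=\beta\mathcal I+\mathcal R,\qquad\beta=\frac{n^2-1}{\ell n^2},\qquad\|\mathcal R\|_\infty\le\frac1n.$$

Take $d=\lceil\sqrt n\rceil$ and $\lambda=3/\sqrt{n_{(1)}n_3}$. The bracket in (7) is then at most 4. So both tensors below are recovered from a fraction of errors that does not depend on $n$.

**Nearly full rank.** Let $\chi$ be the quadratic character and put $\mathcal L_0=\mathcal D=\mathcal C_{\chi(1-1_G)}$. Its tubal rank is at least $(1-1/\ell-o(1))n$. The product of $\chi$ with a character of odd order is nontrivial, so $\|\mathcal D\|_\infty\le2/n$.

Moreover $\mathcal I-\mathcal D*\mathcal D=\beta\mathcal I+\mathcal R'$ with $\|\mathcal R'\|_\infty\le2/n$. Hence the $N\times N$ matrix $P_{T^\perp}-\beta^2I$ has entries of modulus at most $6/n$. For $d$-sparse $\mathcal H$ this gives $\|P_{T^\perp}\mathcal H\|_F^2\ge(\beta^2-6d/n)\|\mathcal H\|_F^2$. Thus (5) and (6) hold with $\sigma=1/(2\ell)$ and $\mathcal W=0$.

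This example also shows that $K$ must grow as $\sigma\to0$. A correctable set supports no nonzero element of $T$ (see Section 4.4), so its size is at most $\dim T^\perp=(\ell^{-2}+o(1))N$.

**A polar factor with large entries.** Let $\ell=3$ and $\mathcal L_0=\mathcal D=\mathcal C_{1_G}$. This polar factor has entries close to $1/3$, whereas (2) and (3) ask for entries of size $O(1/(n\log n))$. Choose $\mathcal W=-\frac{\beta}{1-\beta}(\mathcal I-\mathcal D)$. Then $\|\mathcal W\|\le1/2$, and $\mathcal D+\mathcal W=\mathcal R/(1-\beta)$ has entries of modulus at most $\lambda/2$. For $d$-sparse $\mathcal H$,

$$\|P_T\mathcal H\|_F^2\le\langle\mathcal H,\mathcal D*\mathcal H\rangle+\langle\mathcal H,\mathcal H*\mathcal D\rangle\le2(\beta+d/n)\|\mathcal H\|_F^2.$$

So (5) and (6) hold with $\sigma=1/2$. The same estimates apply if each frontal slice $A$ of $\mathcal D$ and $\mathcal W$ is replaced by $A\otimes\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. The projections onto the singular spaces then also have off-diagonal entries close to $1/6$.

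## 4. Proofs

Write $P=P_T$ and $Q=P_{T^\perp}$. For a set $S$ of positions let

$$f(S)=\|P_SP\|_{op}^2=\|PP_SP\|_{op}=\max_{x\in T,\ \|x\|_F\le1}\ \sum_{i\in S}x_i^2.$$

Condition (5) gives $f(S)\le1-\sigma^2$ for $|S|<d$. Section 4.1 extends this bound to large random sets. Section 4.2 uses the extension to bound a Gaussian mean, and Section 4.3 deduces recovery.

### 4.1. From Small Sets to Random Sets

Norms of random submatrices are usually bounded under a hypothesis that the entries are small, as in [22]. The first lemma needs no such hypothesis. Its proof views a random matrix as an operator on polynomials graded by degree. This viewpoint is developed for Gaussian matrices in [1].

**Lemma 4.1.** *Suppose $f(S)\le\eta$ whenever $|S|<d$. If $\Omega\sim\mathrm{Ber}(p)$ with $0<p<1$, then for all $s>0$,*

$$\mathbb P\{f(\Omega)\ge\eta+s\}\le N\,(16p/s^2)^d.$$

*Proof.* We may assume $\sqrt p<s/4$. Put $\delta_i=1_\Omega(i)$, $u_i=Pe_i$, $v=\sqrt{p(1-p)}$ and $\xi_i=(\delta_i-p)/v$. Consider the Hilbert space of $\mathbb R^N$-valued functions $h$ of $\Omega$, with squared norm $\mathbb E\|h\|_F^2$. Each such function has an expansion $h=\sum_Sh_S\prod_{i\in S}\xi_i$, and its squared norm is $\sum_S\|h_S\|_F^2$.

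Let $X$ be multiplication by $PP_\Omega P=\sum_i\delta_iu_iu_i^\top$. From $\delta_i=p+v\xi_i$ and $\delta_i\xi_i=v+(1-p)\xi_i$ we get $X=B+v(A+A^*)$, where

$$(Bh)_S=\big((1-p)PP_SP+pPP_{S^c}P\big)h_S,\qquad(Ah)_S=\sum_{i\in S}\langle u_i,h_{S\setminus\{i\}}\rangle u_i.$$

Since $P$ is a projection,

$$\sum_S\|(Ah)_S\|_F^2\le\sum_S\sum_{i\in S}\langle u_i,h_{S\setminus\{i\}}\rangle^2\le\sum_S\|h_S\|_F^2.$$

Thus $\|A\|_{op}\le1$.

Let $E_k$ project onto the terms with $|S|\le k$. For $k<d$ we have $\|E_kXE_k\|_{op}\le\eta+p+2\sqrt p\le\eta+3s/4$. Also

$$XE_k=E_kXE_k+v(E_{k+1}-E_k)AE_k.$$

Let $\Pi$ be the spectral projection of $X$ for $[\eta+s,\infty)$, and put $\alpha_k=\|\Pi E_k\|_{op}$. For $k<d$,

$$(\eta+s)\alpha_k\le\|X\Pi E_k\|_{op}=\|\Pi XE_k\|_{op}\le(\eta+3s/4)\alpha_k+\sqrt p\,\alpha_{k+1}.$$

Hence $\alpha_k\le(4\sqrt p/s)\alpha_{k+1}$, and so $\alpha_0\le(4\sqrt p/s)^d$.

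Finally, $\Pi$ is multiplication by the corresponding spectral projection of the matrix $PP_\Omega P$. That projection has trace at least 1 when $f(\Omega)\ge\eta+s$. Its expected trace is the sum of the squared norms of $\Pi e_j$ over the $N$ constant functions $e_j$. This sum is at most $N\alpha_0^2$. ∎

The random sets we meet below have dependent elements. Call a random set $\Gamma$ *$p$-spread* if $\mathbb P\{S\subseteq\Gamma\}\le p^{|S|}$ for all $S$.

The next lemma is a form of the selector process theorem of Park and Pham [17]. We can afford to lose only a factor close to 1, as in Pham's sharpening [18]. The proof is included for completeness. It uses the minimal fragments of [17] and the truncation of Bednorz, Martynek and Meller [3].

**Lemma 4.2.** *Let $\Gamma$ be $p$-spread, let $\Omega\sim\mathrm{Ber}(p')$ with $0<p'<1$, and let $b>0$ and $0<\theta<1$. Then*

$$\mathbb P\{f(\Gamma)\ge b\}\cdot\mathbb P\{f(\Omega)<(1-\theta)b\}\le\sum_{k\ge1}\Big(\frac{ep}{\theta p'}\Big)^k.$$

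*Proof.* Call $S$ *heavy* if $f(S)\ge b$, and call $B$ *light* if $f(B)<(1-\theta)b$. For each heavy $S$, fix a unit vector $x\in T$ with $\sum_{i\in S}x_i^2\ge b$ and put $w^S_i=x_i^21_S(i)$. For light $B$ and $y\ge0$ define

$$h_{S,B}(y)=\sum_i\big(1_B(i)-(1-\theta)\big)\min(w_i^S,y).$$

This function is continuous and piecewise linear. It vanishes at 0 and is negative for large $y$. Let $y(S,B)$ be the largest point at which it is nonnegative. Define the *head* and the *fragment* by

$$I(S,B)=\{i:w_i^S>y(S,B)\}\subseteq S,\qquad J(S,B)=I(S,B)\setminus B.$$

The right derivative of $h_{S,B}$ at $y(S,B)$ is negative, which means

$$|J(S,B)|>\theta\,|I(S,B)|. \tag{8}$$

In particular, fragments are nonempty. For light $B$, let $\mathfrak J_B$ consist of the inclusion-minimal sets among the fragments $J(S,B)$. Every heavy set contains a member of $\mathfrak J_B$, so

$$\mathbb P\{f(\Gamma)\ge b\}\le\sum_{J\in\mathfrak J_B}p^{|J|}. \tag{9}$$

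Fix a set $Y$ and an integer $k\ge1$. We count the pairs $(B,J)$ with $B$ light, $J\in\mathfrak J_B$, $|J|=k$ and $B\cup J=Y$. If there are any, fix one pair $(\tilde B,\tilde J)$ with $\tilde J=J(\tilde S,\tilde B)$. Let $\tilde y$ be its threshold and $\tilde I\subseteq Y$ its head.

Any such pair $(B,J)$ satisfies $1_B-1_{\tilde B}=1_{\tilde J}-1_J$. The weights $w^{\tilde S}_i$ exceed $\tilde y$ on $\tilde J$, so

$$h_{\tilde S,B}(\tilde y)\ge h_{\tilde S,\tilde B}(\tilde y)+k\tilde y-k\tilde y\ge0.$$

Thus $I(\tilde S,B)\subseteq\tilde I\subseteq Y$, and hence $J(\tilde S,B)\subseteq Y\setminus B=J$. Minimality of $J$ gives $J=J(\tilde S,B)\subseteq\tilde I$. By (8), the number of pairs is at most $\binom{|\tilde I|}{k}\le(e/\theta)^k$.

Now multiply (9) by $\mathbb P\{\Omega=B\}$ and sum over light $B$. Group the terms by $(Y,k)$ and use $\mathbb P\{\Omega=B\}\le(p')^{-k}\,\mathbb P\{\Omega=Y\}$. This gives the claim. ∎

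**Lemma 4.3.** *Assume (5) with $\sigma>0$. Let $\Gamma$ be $p$-spread with $p\le\sigma^6N^{-1/d}/25000$, and let $g'$ be an independent standard Gaussian tensor. Then*

$$\mathbb P\{f(\Gamma)\ge1-\sigma^2/4\}\le\frac18,\qquad\mathbb E\|P_\Gamma g'\|\le C\big(\sqrt{p\,n_{(1)}n_3}+\log N\big).$$

*Proof.* Let $\Omega\sim\mathrm{Ber}(p')$ with $p'=\sigma^4N^{-1/d}/128$. Lemma 4.1, with $\eta=1-\sigma^2$ and $s=\sigma^2/2$, gives $\mathbb P\{f(\Omega)<1-\sigma^2/2\}\ge1/2$.

Apply Lemma 4.2 with $\theta=\sigma^2/4$ and $b=1-\theta$. Here $(1-\theta)b\ge1-\sigma^2/2$ and $ep/(\theta p')\le1/17$. The first bound follows.

For any fixed set $B$,

$$\mathbb E\,2^{|\Gamma\cap B|}=\sum_{S\subseteq B}\mathbb P\{S\subseteq\Gamma\}\le e^{p|B|}.$$

Let $\Delta_1$ be the largest number of points of $\Gamma$ in a horizontal or lateral slice, and let $\Delta_2$ be the largest number in a tube. Jensen's inequality gives

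$$\mathbb E\Delta_1\le C(pn_{(1)}n_3+\log N),\qquad\mathbb E\Delta_2\le C(pn_3+\log N).$$

Condition on $\Gamma$. The real part and the imaginary part of each Fourier slice of $P_\Gamma g'$ satisfy (F4) with $a=\Delta_1$ and $b=\Delta_2$. Their norms are $\sqrt{\Delta_2}$-Lipschitz in $g'$. By (F1), the maximum of these $2n_3$ norms has mean at most $C(\sqrt{\Delta_1}+\sqrt{\Delta_2\log N})$. Average over $\Gamma$ and use $\log N\le3n_{(1)}$. ∎

### 4.2. A Gaussian Estimate

Define a norm and its dual by

$$\psi(\mathcal H)=\|\mathcal H\|_1+\lambda^{-1}\|Q\mathcal H\|_*,\qquad\varphi(\mathcal Z)=\max_{\psi(\mathcal H)\le1}\langle\mathcal Z,\mathcal H\rangle.$$

Directly from the definition,

$$\varphi(\mathcal Z)\le\|\mathcal Z\|_\infty,\qquad\varphi(Q\mathcal Z)\le\lambda\|\mathcal Z\|. \tag{10}$$

We split a Gaussian tensor into a bounded part, a part in $T^\perp$ and a remainder. Decompositions of this kind are built by repeated truncation in [16, 23]. Here a single convex problem produces the decomposition, and (F3) compares the remainder with the Gaussian tensor itself.

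**Lemma 4.4.** *Assume (5) with $\sigma>0$, and let $0<p\le\sigma^6N^{-1/d}/25000$. Then*

$$\mathbb E\varphi(g)\le C\sigma^{-2}\Big(\sqrt{\log(2/p)}+\lambda\sqrt{p\,n_{(1)}n_3}+\lambda\log N\Big).$$

*Proof.* Put $\kappa=\sigma^2/32$, $M=Q+\kappa I$ and $t=\kappa^{-1}\sqrt{18\log(2/p)}$. Define

$$z(g)=\arg\min_z\Big\{\tfrac12\langle z,Mz\rangle-\langle g,z\rangle+t\|z\|_1\Big\},\qquad a(g)=g-Mz(g).$$

The minimizer is unique. Both maps are odd, so both have mean zero. Optimality says that $a\in t\,\partial\|z\|_1$. Therefore $\|a\|_\infty\le t$, and $z$ is supported in the active set

$$\Gamma(g)=\{i:|a_i(g)|=t\}.$$

Since $g=a+Qz+\kappa z$, (10) gives

$$\mathbb E\varphi(g)\le t+\lambda\,\mathbb E\|z\|+\kappa\,\mathbb E\varphi(z). \tag{11}$$

*The active set is spread.* Let $\Delta$ denote the difference between the values at two inputs. Subdifferentials are monotone, so $\langle\Delta a,\Delta z\rangle\ge0$. That is,

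$$\langle\Delta z,M\Delta z\rangle\le\langle\Delta z,\Delta g\rangle. \tag{12}$$

It follows that $z$ is $(1/\kappa)$-Lipschitz and $a$ is $(3/\kappa)$-Lipschitz.

If $S\subseteq\Gamma$, then $\sum_{i\in S}s_ia_i=t|S|$ for some $s\in\{\pm1\}^S$. For fixed $s$ this sum has mean zero and is $(3\sqrt{|S|}/\kappa)$-Lipschitz in $g$. By (F1),

$$\mathbb P\{S\subseteq\Gamma\}\le2^{|S|}e^{-\kappa^2t^2|S|/18}=p^{|S|}.$$

So Lemma 4.3 applies to $\Gamma$.

*The Jacobian.* Let $g$ be a point at which $z$ is differentiable. By continuity of $a$, the coordinates of $z$ outside $\Gamma(g)$ vanish on a neighbourhood of $g$. For increments within this neighbourhood, the left side of (12) is at least $(\kappa+1-f(\Gamma))\|\Delta z\|_F^2$. Hence the Jacobian $z'(g)$ satisfies

$$z'=P_\Gamma z',\qquad\|z'\|_{op}\le\frac1{\kappa+1-f(\Gamma)}.$$

Thus $\kappa\|z'\|_{op}\le1$ always, and $\kappa\|z'\|_{op}\le1/8$ when $f(\Gamma)<1-\sigma^2/4$. Lemma 4.3 gives $\kappa\,\mathbb E\|z'\|_{op}\le1/4$. By (F3) and (F2),

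$$\kappa\,\mathbb E\varphi(z)\le\frac\pi2\,\kappa\,\mathbb E\|z'\|_{op}\cdot\mathbb E\varphi(g')\le\frac12\,\mathbb E\varphi(g).$$

We also have $z'(z')^\top\preceq\kappa^{-2}P_\Gamma$, so the same two facts give

$$\mathbb E\|z\|\le\frac{\pi}{2\kappa}\,\mathbb E\|P_\Gamma g'\|.$$

Insert these two bounds in (11), and use the second part of Lemma 4.3. ∎

### 4.3. Proof of Theorem 3.1

Let $\Lambda=\log(1/\rho)$ and let $\Theta$ be the bracket in (7), so that $\Lambda\ge K\Theta$. The absolute constant in $K$ is taken large enough for the estimates below.

*Step 1: a deterministic criterion.* Put

$$Z(\Omega)=\max_{\psi(\mathcal H)\le1}\|P_\Omega\mathcal H\|_1.$$

By (6),

$$|\langle\mathcal D,\mathcal H\rangle|\le|\langle\mathcal D+\mathcal W,\mathcal H\rangle|+|\langle\mathcal W,Q\mathcal H\rangle|\le(1-\sigma)\lambda\psi(\mathcal H).$$

If $\mathcal S_0$ is supported in $\Omega$, then $\|\mathcal S_0-\mathcal H\|_1-\|\mathcal S_0\|_1\ge\|\mathcal H\|_1-2\|P_\Omega\mathcal H\|_1$. Together with (4), this shows that moving from $(\mathcal L_0,\mathcal S_0)$ to $(\mathcal L_0+\mathcal H,\mathcal S_0-\mathcal H)$ raises the objective by at least

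$$\lambda\big(\sigma-2Z(\Omega)\big)\psi(\mathcal H).$$

So $\Omega$ is correctable whenever $Z(\Omega)<\sigma/2$.

*Step 2: large $\lambda$.* Suppose $\lambda>1/\log N$. Since $n_{(1)}n_3\ge\sqrt N$, we have $\Theta\ge1+\log_+(\sqrt N/\log^2N)\ge c\log N$. Then $\mathbb P\{\Omega\ne\emptyset\}\le\rho N\le N^{-10}$, and the empty set satisfies both conclusions. In Steps 3 and 4 we may therefore assume $\lambda\le1/\log N$.

*Step 3: the mean and Lipschitz constant of $\varphi$.* Apply Lemma 4.4 with

$$p=\frac{\sigma^6N^{-1/d}}{25000\,\max(1,\lambda^2n_{(1)}n_3)}.$$

This gives

$$\mathbb E\varphi(g)\le C\sigma^{-2}\sqrt{\Theta\log(2/\sigma)}\le\frac{\sigma\sqrt\Lambda}{32}. \tag{13}$$

The Lipschitz constant of $\varphi$ is $R=\max_{\psi(\mathcal H)\le1}\|\mathcal H\|_F$. Let $\psi(\mathcal H)\le1$ and write $\mathcal H=\mathcal H_1+\mathcal H_2$, where $\mathcal H_1$ keeps the $d-1$ entries of largest modulus (all entries, if $d>N$). Then

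$$\|\mathcal H_2\|_F^2\le\frac1d,\qquad\|Q\mathcal H\|_F^2=\langle\mathcal H,Q\mathcal H\rangle\le\|\mathcal H\|_1\|Q\mathcal H\|_*\le\lambda.$$

By (5), $\sigma\|\mathcal H_1\|_F\le\|Q\mathcal H\|_F+\|\mathcal H_2\|_F$. Since $\Lambda\ge K$ and $\Lambda\ge K(\log N)/d$, we conclude that

$$R^2\le9\sigma^{-2}\max(\lambda,1/d),\qquad\frac{\Lambda}{R^2}\ge\frac{\sigma^2K\log N}{9}. \tag{14}$$

*Step 4: comparison with a Gaussian.* We use symmetrization and contraction, as in Talagrand's sampling of subspaces of $L_1$ [21]. With $\delta_i=1_\Omega(i)$ we have $Z\le\rho+Z'$, where

$$Z'=\max_{\psi(\mathcal H)\le1}\Big|\sum_i(\delta_i-\rho)|\mathcal H_i|\Big|.$$

Let $\zeta_i=\varepsilon_i\delta_i$ with independent uniform signs $\varepsilon_i$. Symmetrization and (F5) each cost a factor 2, so $\mathbb Ee^{sZ'}\le\mathbb Ee^{4s\varphi(\zeta)}$ for $s>0$.

Choose $u$ with $\mathbb P\{|g_1|>u\}=\rho$. Since $\rho$ is below a small absolute constant, $u\ge\sqrt\Lambda$. We may realize $\zeta_i$ as $\operatorname{sgn}(g_i)1\{|g_i|>u\}$. Then $\mathbb E[g\mid\zeta]=u'\zeta$ for a number $u'\ge u$. Jensen's inequality, (F1) and (13) yield

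$$\mathbb Ee^{sZ'}\le\mathbb Ee^{4s\varphi(g)/\sqrt\Lambda}\le\exp\Big(\frac{s\sigma}8+\frac{8s^2R^2}{\Lambda}\Big).$$

Take $s=\sigma\Lambda/(64R^2)$. Using $\rho\le\sigma/8$ and (14), we obtain

$$\mathbb P\{Z\ge\sigma/2\}\le\mathbb P\{Z'\ge3\sigma/8\}\le\exp\Big(-\frac{\sigma^2\Lambda}{512R^2}\Big)\le\tfrac12N^{-10}.$$

Since $64\sqrt\rho\le\sigma^4$, Lemma 4.1 also gives

$$\mathbb P\{f(\Omega)\ge1-\sigma^2/2\}\le N(64\rho/\sigma^4)^d\le N\rho^{d/2}\le\tfrac12N^{-10}.$$

This proves the theorem for $\Omega\sim\mathrm{Ber}(\rho)$.

*Step 5: uniform supports.* Both conclusions pass to subsets of $\Omega$, so the failure probability for a uniform set is nondecreasing in its size. A $\mathrm{Ber}(\rho)$ set is uniform given its size, and that size is at least $\lfloor\rho N\rfloor\ge m$ with probability at least $1/2$. Hence the failure probability at size $m$ is at most $2N^{-10}$. ∎

### 4.4. Proof of Theorem 3.2

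If $(\mathcal L_0,P_\Omega\mathcal M)$ is a minimizer, the optimality conditions provide $\mathcal Y=\mathcal D+\mathcal W$ with

$$\mathcal W\in T^\perp,\quad\|\mathcal W\|\le1,\quad\|\mathcal Y\|_\infty\le\lambda,\quad P_\Omega\mathcal Y=\lambda P_\Omega\mathcal M. \tag{15}$$

This happens with positive probability, so (6) holds with $\sigma=0$.

Let $\mathcal H\in T$ be nonzero. After changing its sign if necessary, $\langle\mathcal D,\mathcal H\rangle\le0$. Choose $\mathcal M$ to agree with the signs of $\mathcal H$ on its support. Under (15),

$$0\ge\langle\mathcal D,\mathcal H\rangle=\langle\mathcal Y,\mathcal H\rangle\ge\lambda\big(\|P_\Omega\mathcal H\|_1-\|P_{\Omega^c}\mathcal H\|_1\big).$$

Hence $\|P_\Omega\mathcal H\|_1\le\frac12\|\mathcal H\|_1$ with probability at least $1-1/N$.

If $\mathcal H$ has $q$ nonzero entries, all of them lie in $\Omega$ with probability $\rho^q$. Therefore $\rho^q\le1/N$, that is, $q\ge d$. This is (5) with $\sigma=0$. Taking $\mathcal H=-\mathcal L_0$ and computing the mean of $\|P_\Omega\mathcal H\|_1$ also gives $\rho\le\frac12+\frac1{2N}\le\frac34$.

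Next, (15) implies $\lambda^2|\Omega|\le\|\mathcal Y\|_F^2\le n_{(2)}$. The event $|\Omega|\ge\lfloor\rho N\rfloor$ has probability at least $1/2$, so it meets the event of success. Since $\lfloor\rho N\rfloor\ge\rho N/2$, we get $\lambda^2n_{(1)}n_3\le2/\rho$.

With $\Lambda=\log(1/\rho)\ge\log(4/3)$, the bracket in (7) is therefore at most $1+\Lambda+(\Lambda+\log2)\le8\Lambda$. ∎

### 4.5. Proofs of the Corollaries

*Corollary 3.3.* Take $\mathcal D=\mathcal U*\mathcal V^*$. By (2), $\|\mathcal D\|_\infty\le\lambda\sqrt\nu\le\lambda/2$. So (6) holds with $\mathcal W=0$ and $\sigma=1/2$.

For the basis tensor $e$ at position $(i,j,k)$,

$$\|Pe\|_F^2\le\|\mathcal U(i,:,:)\|_F^2+\|\mathcal V(j,:,:)\|_F^2\le2\nu.$$

Bounding the norm of $PP_SP$ by its trace gives $f(S)\le2\nu|S|$. With $d=\lceil1/(4\nu)\rceil$ we get $f(S)\le1/2$ for $|S|<d$, which implies (5) with $\sigma=1/2$. The bracket in (7) is at most $1+4\nu\log N$. ∎

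*Corollary 3.4.* Suppose a nonzero $\mathcal H$ with $q$ nonzero entries has $\|Q\mathcal H\|_F\le\sigma\|\mathcal H\|_F$. Then $f(\Omega_0)\ge1-\sigma^2$ with probability at least $\rho_0^q$, so $\rho_0^q\le1/N$. Hence (5) holds with $d=\lceil\log N/\log(1/\rho_0)\rceil$, and the bracket in (7) is at most $\log(e/\rho_0)$. ∎

## 5. Conclusions and Future Work

The success of TRPCA under randomly placed errors is governed by its behaviour on clean data, by the distance of the tangent space from sparse tensors, and by the size of $\lambda$. The resulting conditions are necessary, and with any fixed margin they are sufficient. Low rank together with incoherence is one way to meet them, and Section 3.3 gives others.

Two gaps remain. First, the theorems do not decide the case in which the margin tends to zero rapidly with the dimension. Second, they determine $\log(1/\rho)$ only up to the factor $K$. Our value of $K$ is large, so the guaranteed error rate is a small constant. It would be useful to know whether that rate can be made polynomial in $\sigma$, and whether the necessary bound $\rho\lesssim1/(\lambda^2n_{(1)}n_3)$ gives the exact dependence on $\lambda$.

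## References

[1] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[3] W. Bednorz, R. Martynek and R. Meller. The suprema of selector processes with the application to positive infinitely divisible processes. Preprint, 2022.

[4] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[5] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[6] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 2013.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557, 2026.

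[8] A. Ganesh, J. Wright, X. Li, E. J. Candès and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. arXiv:1001.2362, 2010.

[9] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[10] J. Q. Jiang and M. K. Ng. Exact tensor completion from sparsely corrupted observations via convex optimization. arXiv:1708.00601, 2017.

[11] M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.*, 2011.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin and S. Yan. Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization. *CVPR*, 2016. arXiv:1708.04181.

[14] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin and S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI*, 2020. arXiv:1804.03728.

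[15] C. Lu and P. Zhou. Exact recovery of tensor robust principal component analysis under linear transforms. arXiv:1907.08288, 2019.

[16] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

[17] J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.*, 2024. arXiv:2204.10309.

[18] H. T. Pham. A sharp version of Talagrand's selector process conjecture and an application to rounding fractional covers. *STOC*, 2025.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[20] B. Shen, Y. Zhang and Z. Kong. Robust tensor principal component analysis: Exact recovery via deterministic model. arXiv:2008.02211, 2020.

[21] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.

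[22] J. A. Tropp. The random paving property for uniformly bounded matrices. *Studia Math.*, 2008.

[23] J. Wright, A. Ganesh, S. Rao and Y. Ma. Robust principal component analysis: Exact recovery of corrupted low-rank matrices via convex optimization. arXiv:0905.0233, 2009.

[24] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
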